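# Optimal Checking Designs for Decisions on Language Model Updates with Composite Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether an update has improved a large language model (LLM) requires labels, and a label is often assembled from many checks, such as the steps of a proof, the items of a rubric or calls to other models. For indivisible labels, Zhou, Xie and Liu (2026) found that a sequential test guided by an LLM judge needs a safety floor under its labelling probabilities. We determine the cost of a valid decision for every finite system of checks. Up to universal constants in cost and precision, it is the sum of two terms. The first is the cost of the best variance-based design. The second is the cost of verifying $\log(1/\alpha)/\Delta$ prompts, where $\alpha$ is the level and $\Delta$ is the gap to the tolerance. A verification need only catch a false claim half of the time. The result holds at fixed levels and for finite pools, and the lower bound covers all adaptive procedures. The matching procedure turns any estimator and any verifier into a bound that is valid however wrong the judge is. For responses with $k$ steps we obtain an explicit optimal cost, which can be smaller by a factor of order $\min(k,1/\Delta)$ than that of any method that labels whole responses.

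## 1 Introduction

The responses of large language models (LLMs) are becoming too long for people to read in large numbers. A proof may have hundreds of steps, and an agent may take thousands of actions. A developer who must decide whether an update has changed accuracy therefore chooses more than which prompts to label. The developer can check a single step, ask an LLM judge where to look, consult a stronger judge, or abandon a response halfway. Each action has its own price, and most reveal only part of the label. The aim is to spend as little as possible while keeping the probability of a wrong decision below $\alpha$, even if the judges are wrong.

Zhou, Xie and Liu (2026) studied the case in which a label is indivisible and the judge is free. They showed that Neyman allocation, which minimises variance, can be a poor design for a betting test. Their optimal design keeps each labelling probability above a safety floor, proportional to the downside of the prompt, that is, the amount by which the judge's prediction could overstate the outcome. Their procedure, SOLD, minimises the expected number of draws as $\alpha\to0$ among tests that bet on a particular estimate. This raises a general question: beyond the control of variance, what must a valid decision pay for? When labels are composite, there is no distinguished estimate to bet on and no single labelling probability to put a floor under.

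Prediction-powered and active inference (Angelopoulos et al., 2023, 2025; Zrnic and Candès, 2024) reduce the variance of an estimated mean with a judge, and Csillag et al. (2025) and Hsu and Shekhar (2026) give anytime-valid versions. Balachandran (2026) and Mondal et al. (2026) bound the number of labels needed to certify a new model. Ham et al. (2026) put prices on both judge calls and human labels. They attain a lower bound to first order as the error probabilities vanish, for two simple hypotheses and a known or estimated model of the judge's errors. In all of these works one human query gives a whole label. Work on process supervision and debate (Lightman et al., 2024; Irving et al., 2018; Brown-Cohen et al., 2026) divides the label, but its object is the assessment of a single response.

The closest mathematical results come from query complexity. Lee and Valiant (2021) find the optimal number of noisy votes for estimating a proportion, which is one kind of composite label. They also construct an optimal estimator when the two component distributions are known. Direct sum and product theorems (Drucker, 2012; Blais and Brody, 2019; Blanc et al., 2024; Ben-David and Blais, 2025) allow arbitrary functions, but concern recovering all or many of the individual outcomes. Here only their sum is wanted, validity is required for every pool, and cost is measured under the judge's distribution.

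We answer the question for every finite system of checks. To resolve the change in accuracy to within $\Delta$, the least expected cost of any valid procedure is, up to universal constants in the cost and in $\Delta$,

$$
\text{cost of the best variance-based design}\;+\;\frac{\log(1/\alpha)}{\Delta}\times\text{mean cost of verifying one prompt}
$$

(Theorem 2). The constants do not depend on the number of prompts, the number or prices of the checks, the rule that turns answers into a label, or the judge. The two terms can be optimised separately, and the second is the general form of the safety floor. The result carries over to the decision between an improved, a worsened and a negligible update (Theorem 3).

The upper bound is attained by a procedure that we call Estimation with Audits and Selective Escalation (EASE). It audits about $\log(1/\alpha)/\Delta$ random prompts. Such an audit can miss a few prompts on which a cheap estimator is grossly too large. EASE catches these with a random walk that uses at most three runs of the estimator on average, whatever the pool. The lower bound goes in the opposite direction and extracts an estimator and a verifier from an arbitrary valid procedure.

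Section 2 describes the model and EASE. Section 3 states the theory and evaluates the optimal cost for an error-free judge and for multi-step responses. Section 4 discusses limitations, and the supplement contains all proofs.

## 2 Methodology

### 2.1 Problem setup

There are $N$ prompts. Prompt $i$ has a hidden state $z_i$ in a known finite set $\mathcal Z_i$, and its outcome $Y_i\in\{-1,0,1\}$ is a known function of $z_i$. For an update, $Y_i$ is the correctness of the new response minus that of the old one. We call $z=(z_1,\dots,z_N)$ the pool. Write $T=\sum_iY_i$, so that $\theta=T/N$ is the change in accuracy.

Each prompt has finitely many *checks*. A check $a$ is a function on $\mathcal Z_i$, and paying the price $c(a)\ge0$ reveals $a(z_i)$. Together the checks of a prompt determine its outcome. This model covers the following cases.

- A single check that reveals $Y_i$ is an indivisible label.
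- The state may record the correctness of each step, the items of a rubric or the votes of a panel.
- The state may include the replies of other models to any finite set of questions, each with its own price.
- An assumption about one prompt, such as the honesty of one of two debaters, is a restriction on $\mathcal Z_i$.
- A check already made for an earlier update has price zero.

A *procedure* makes checks one at a time and then returns an output. It may randomise, move between prompts and choose when to stop, using everything it has seen. We write $\Pr_z$ and $\mathbb E_z$ when the pool is fixed and only the procedure is random.

The judge supplies a distribution $\mu_i$ on each $\mathcal Z_i$, which may give probability zero to some states. The checks of one prompt may be arbitrarily dependent under $\mu_i$. We write $\Pr_\mu$ and $\mathbb E_\mu$ when the states are first drawn independently from these distributions. Validity will be required under every $\Pr_z$, and efficiency will be measured under $\Pr_\mu$. Throughout, $\alpha\le1/10$ and $L=\log(1/\alpha)$.

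### 2.2 Estimators and verifiers

A *protocol* is a procedure that checks only one prompt and has a bounded output. We denote a protocol by its output, and write $c_z(\cdot)$ and $c_\mu(\cdot)$ for its expected cost. Different runs use independent randomisation on the same state. Our upper bounds charge every run in full, so they also hold when answers are reused.

An *estimator* $Z_i$ is any protocol with a real output. It may be biased, and it may usually make no check at all. For indivisible labels, an example is the prediction-powered estimator that buys the label with probability $\pi_i$ and weights the residual by $1/\pi_i$.

A *verifier* $U_i$ is a protocol with output in $\{-1,0,1\}$ such that

$$
\Pr\nolimits_z(U_i>Y_i)\le1/2\qquad\text{for every }z_i\in\mathcal Z_i. \tag{1}
$$

The constant $-1$ is a verifier. A useful verifier also returns $Y_i$ with high probability under $\mu_i$.

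### 2.3 Audit, escalation and bet

EASE takes an estimator and a verifier for each prompt, and an integer $m\ge1$. It treats the prompts independently, so we drop the index $i$. Write $[x]_b$ for $x$ clipped to $[-b,b]$. The following three steps use independent randomisation.

**Escalation.** Draw $\xi$ uniformly from $[0,2m]$. Let $Z^{(1)},Z^{(2)},\dots$ be runs of $[Z]_{2m}$, made only as needed, and let $S_t=\sum_{s\le t}(Z^{(s)}-2)$. Stop at

$$
\tau=\min\{t\ge1:\ S_t\le\xi,\ \text{ or }\ S_t>4m,\ \text{ or }\ t=m\},
$$

and set $J=\mathbf 1\{S_\tau>\xi\}$. Thus the estimator is repeated only while its running mean remains implausibly large, and $J=1$ is an alarm.

**Audit.** Let $I=1$ with probability $1/m$ and $I=0$ otherwise. If $I=1$, take the mean $\bar Z$ of $m$ new runs of $[Z]_{2m}$, take two runs $U,U'$ of the verifier, and set

$$
R=U-2(U-U')_+-[\bar Z]_2 .
$$

The corrected estimate is

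$$
G=Z^{(1)}-2mJ+mIR. \tag{2}
$$

The last term is a randomised correction of the kind used in multilevel Monte Carlo (Rhee and Glynn, 2015). Clipping $\bar Z$ keeps this term of order $m$, and the alarm compensates in expectation for what the clipping removes.

**Bet.** Let $\hat Y$ be one further run of $[Z]_1$. With $\lambda=1/(16m)$, set

$$
W=e^{\lambda\hat Y}\{1+\lambda(G-\hat Y)\}.
$$

After all prompts have been treated, EASE returns the lower bound

$$
\underline T=\frac1\lambda\Big\{\sum_{i=1}^N\log W_i-\log\frac2\alpha\Big\}. \tag{3}
$$

### 2.4 Three-way decision

Applying EASE to $-Y_i$, with its own protocols and its own $m$, gives an upper bound $\overline T$. For a tolerance $\delta>0$, we declare the update

- improved ($\theta>\delta$) if $\underline T>N\delta$,
- worsened ($\theta<-\delta$) if $\overline T<-N\delta$,
- negligible ($|\theta|\le\delta$) if $\underline T\ge-N\delta$ and $\overline T\le N\delta$.

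A bound that is not needed may be omitted.

**Proposition 1 (Validity).** *For all estimators, all verifiers and every pool $z$, we have $W_i>0$, $\mathbb E_zW_i\le e^{\lambda Y_i}$ and $\Pr_z(\underline T>T)\le\alpha/2$. A wrong decision therefore has probability at most $\alpha$.*

Decisions use only completed bounds, so interrupting the checks cannot cause an error. EASE can also be run in successive rounds, with protocols refitted to earlier answers and with levels that sum to $\alpha$. Proposition 1 applies to each round given the earlier ones, so the guarantee holds whenever the rounds are stopped.

## 3 Theoretical analysis

Section 3.1 bounds the cost and precision of EASE on a fixed pool. Section 3.2 gives the optimal cost of a confidence bound, Section 3.3 treats the three decisions, and Section 3.4 evaluates the optimum in two cases. The letter $K$ denotes a universal constant, whose value may differ between statements.

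### 3.1 Cost and precision on a fixed pool

**Theorem 1 (Guarantee for every pool).** *Let*

$$
\varepsilon_i(z)=\frac{\mathbb E_z(Z_i-Y_i)^2}{m}+|\mathbb E_zZ_i-Y_i|+\Pr\nolimits_z(U_i\ne Y_i).
$$

*For every pool $z$, computing $\underline T$ has expected cost at most $\sum_i\{5c_z(Z_i)+2c_z(U_i)/m\}$, and*

$$
\mathbb E_z(T-\underline T)_+\le16m\{1+\log(2/\alpha)\}+74\sum_i\varepsilon_i(z).
$$

The judge does not appear in Theorem 1, and EASE does not need to know $\varepsilon_i(z)$. A poor judge affects the result only through the actual costs and errors of the protocols built from it.

### 3.2 Lower bound and achievability

We measure precision on the scale of the total, so that $D=N\Delta$ corresponds to precision $\Delta$ for $\theta$. Let $\mathsf C(D)$ be the infimum of the expected cost under $\mu$ over all procedures whose output $\hat T$ satisfies

$$
\Pr\nolimits_z(\hat T>T)\le\alpha\ \text{ for every pool }z,\qquad \Pr\nolimits_\mu(\hat T\ge T-D)\ge0.9. \tag{4}
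$$

We compare $\mathsf C(D)$ with two quantities that involve only single-prompt protocols. The *variance cost* is

$$
\mathsf V(D)=\inf\Big\{\sum_ic_\mu(Z_i):\ \sum_i\mathbb E_\mu(Z_i-Y_i)^2\le\frac{D^2}{L},\ \ \sum_i\mathbb E_\mu|\mathbb E_zZ_i-Y_i|\le D\Big\},
$$

where the infimum is over estimators. This is the classical design problem of someone who trusts the judge and uses a normal approximation. It requires nothing in states that the judge rules out. The *safety cost* is

$$
\mathsf S(D)=\inf\Big\{\sum_ic_\mu(U_i):\ \sum_i\Pr\nolimits_\mu(U_i\ne Y_i)\le D\Big\},
$$

where the infimum is over verifiers. It does not depend on $\alpha$. Put

$$
\mathsf M(D)=\mathsf V(D)+\frac LD\,\mathsf S(D). \tag{5}
$$

The second term is $L/\Delta$ times the mean cost $\mathsf S(D)/N$ of verifying one prompt.

**Theorem 2 (Lower bound and achievability).** *There is a universal constant $K$ such that, for every $N$, every system of states, outcomes, checks and prices, every judge, every $\alpha\le1/10$ and every $D\ge2L$:*

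*(a) $\mathsf C(D)\ge\mathsf M(KD)/K$;*

*(b) $\mathsf C(KD)\le5\,\mathsf M(D)$, and this bound is achieved by EASE with $m=\lceil D/L\rceil$.*

The constant in the precision reflects a real feature of the problem. If about $D$ prompts are very expensive, a small change in $D$ decides whether they can be ignored.

Theorem 2 has three consequences, each up to these constants. First, estimation and verification can be designed separately, and nothing is gained by coordinating them. Second, verification is unavoidable: any valid procedure can be converted into verifiers whose mean cost is of order $\Delta/L$ times its own total cost. Third, when the judge's probabilities are correct, neither adaptivity across prompts nor sequential stopping reduces the cost, since EASE treats the prompts independently.

### 3.3 Optimality for the three decisions

Let $\mathsf M^+=\mathsf M$, and let $\mathsf M^-$ be (5) for the outcomes $-Y_i$. Write $t_\mu=\mathbb E_\mu T$, and call the decision that would be correct at $T=t_\mu$ the predicted decision. For $x>0$ define

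$$
\mathsf M^\star(x)=\begin{cases}
\mathsf M^+\{x(t_\mu-N\delta)\},& t_\mu>N\delta,\\
\mathsf M^-\{x(-N\delta-t_\mu)\},& t_\mu<-N\delta,\\
\mathsf M^+\{x(N\delta+t_\mu)\}+\mathsf M^-\{x(N\delta-t_\mu)\},&|t_\mu|<N\delta.
\end{cases}
$$

**Theorem 3 (Optimal cost of a decision).** *There is a universal constant $K$ with the following property. Suppose that the distances from $t_\mu$ to $N\delta$ and to $-N\delta$ are at least $\max\{10(\mathrm{Var}_\mu T)^{1/2},\,2KL\}$. Consider all procedures that make a wrong decision with probability at most $\alpha$ on every pool and make the predicted decision with probability at least $0.95$ under $\mu$. The infimum of their expected costs under $\mu$ lies between $\mathsf M^\star(K)/K$ and $5\,\mathsf M^\star(1/K)$. The upper bound is achieved by EASE.*

The condition on the variance ensures that the predicted decision is usually the correct one. Theorem 2 needs no such condition.

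### 3.4 Comparison with whole-prompt labelling

We first isolate the safety cost. Suppose that $\mu_i$ is a point mass at $z_i^\circ$, so that the judge predicts every answer. Define

$$
h_i=\min\Big\{\sum_ac(a)\pi_a:\ \pi\ge0,\ \sum_{a:\,a(z_i)\ne a(z_i^\circ)}\pi_a\ge1\ \text{ whenever }Y_i(z_i)<Y_i(z_i^\circ)\Big\}.
$$

This is a one-sided fractional certificate complexity, and its link to randomised verification goes back to Aaronson (2008). Let $h(D)$ be the minimum of $\sum_i(1-\eta_i)h_i$ over $\eta\in[0,1]^N$ with $\sum_i\eta_i\le D$. In words, $h(D)$ is the sum of the $h_i$ after the $D$ largest are removed.

**Proposition 2 (Error-free judge).** *In this case $\mathsf V(D)=0$ and $h(4D)/4\le\mathsf S(D)\le h(D)$.*

For an indivisible label of price one, $h_i$ is within a factor of two of the downside of Zhou, Xie and Liu (2026). In general the floor applies to sets of checks: every way in which the outcome could be lower must be covered with sufficient probability.

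We next let the judge be uncertain. Suppose that each of the $2N$ old and new responses has $k$ steps and is correct only if all of them are. Checking a step has price one. Under $\mu$ the steps are wrong independently, step $j$ with probability $p_j$, and these probabilities sum to at most $1/2$ within each response. With sums over all $2Nk$ steps, let

$$
\mathsf H(D)=\min\Big\{\sum_j\pi_j:\ \sum_jp_j\Big(\frac1{\pi_j}-1\Big)\le\frac{D^2}L,\ \ \frac LD\le\pi_j\le1\Big\}.
$$

This is Neyman allocation over steps, with a floor and a cap.

**Proposition 3 (Multi-step responses).** *There is a universal constant $K$ such that $\mathsf H(D)/K\le\mathsf C(D)\le K\,\mathsf H(D)$ whenever $KL\le D\le N/K$. If also $N\ge L/\Delta^2$, where $\Delta=D/N$, then up to universal factors*

$$
\mathsf C(D)\asymp\log(1/\alpha)\Big\{\frac1{\Delta^2}\Big(\frac1N\sum_j\sqrt{p_j}\Big)^2+\frac k\Delta\Big\}. \tag{6}
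$$

Validity here holds for every pattern of errors, since independence enters only the calculation of cost. As an example, suppose that the $j$th most suspicious step of each response is wrong with probability $j^{-3}/4$. Then (6) is of order $L(\Delta^{-2}+k/\Delta)$. A method that labels whole responses faces the same problem with a single step of price $k$, whose error probability lies in $[1/4,1/2]$. By (6), it must spend order $kL/\Delta^2$. Dividing the label thus saves a factor of order $\min(k,1/\Delta)$ over every such method, including SOLD.

## 4 Discussion

The safety floor of Zhou, Xie and Liu (2026) is one instance of a general law. However labels are produced, a valid decision pays for variance and for verifying about $\log(1/\alpha)/\Delta$ prompts, and up to constants it pays for nothing else. A better oversight protocol for single responses can therefore be used directly as the verifier in EASE. It needs soundness only $1/2$.

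The results have three limitations. The constants are large and have not been optimised, so we do not claim that EASE uses fewer labels than SOLD when labels are indivisible. Optimality is measured under a known product distribution, although validity and Theorem 1 hold for every pool, and we have not determined the additional cost of learning that distribution. Finally, we give no efficient algorithm for computing $\mathsf V$ and $\mathsf S$ for an arbitrary system of checks.

## Supplement: proofs

### S1 Proofs of Proposition 1 and Theorem 1

We use the following identity of Kac (1954); see also Spitzer (1956). For a random walk with $S_0=0$ and independent, identically distributed, integrable increments,

$$
\mathbb E\max_{0\le s\le t}S_s=\sum_{s=1}^t\frac{\mathbb E(S_s)_+}{s}.
$$

**Lemma S1 (Escalation).** *Let $S_t$ be a random walk whose independent, identically distributed, bounded increments are at most $2m$, with mean $\eta$ and variance at most $w$. Define $\xi$, $\tau$ and $J$ as in Section 2.3. Then $\mathbb E\tau\le3$ and*

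$$
0\le2m\Pr(J=1)-\mathbb E(S_m/m)_+\le15\eta_++\frac{3w}{2m}.
$$

*Proof.* Let $S_t^*=\max_{0\le s\le t}S_s$ and $\underline S_t=\min_{1\le s\le t}S_s$. Since $\underline S_t\le2m$, the probability that $\underline S_t>\xi$ given the walk is $(\underline S_t)_+/(2m)$. Reversing the first $t$ increments preserves their distribution and $S_t$. It turns $(\underline S_t)_+$ into $(S_t-S^*_{t-1})_+=S_t^*-S^*_{t-1}$. For $t\ge1$, the event $\tau>t$ implies $\underline S_t>\xi$ and $S_t\le4m$. Hence

$$
\mathbb E\tau-1\le\frac1{2m}\,\mathbb E\sum_{t=1}^{m}(S_t^*-S_{t-1}^*)\mathbf 1\{S_t\le4m\}\le2,
$$

because every nonzero term has $S_t^*=S_t\le4m$, so the sum is at most $4m$.

The same reversal and Kac's identity give

$$
2m\Pr(\underline S_m>\xi)=\mathbb E(S_m^*-S_{m-1}^*)=\mathbb E(S_m/m)_+ .
$$

Moreover,

$$
\{\underline S_m>\xi\}\subseteq\{J=1\}\subseteq\{\underline S_m>\xi\}\cup\{S_\tau>4m\}.
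$$

It remains to bound the probability of the last event. For real $x,y$ we have $(x+y)_+^2\le(x_++y)^2$. Thus, for $s\le4m$ and an increment $X$, conditionally on $\xi$,

$$
\mathbb E(s+X-\xi)_+^2\le(s+\eta-\xi)_+^2+w\le(s-\xi)_+^2+10m\eta_++w,
$$

where we used $\eta\le2m$. Summing up to $\tau$ gives $\mathbb E(S_\tau-\xi)_+^2\le3(10m\eta_++w)$. On $\{S_\tau>4m\}$ this square is at least $4m^2$, and Markov's inequality completes the proof. ∎

Fix a prompt and its state, and take expectations under $\Pr_z$. Write $w=\mathbb E(Z-Y)^2$, $\varepsilon=\varepsilon_i(z)$ and $F=\mathbb E[Z]_{2m}$. Clipping moves $Z$ towards $Y$, so $[Z]_{2m}$ has mean squared error and variance at most $w$. Also

$$
|Z-[Z]_{2m}|\le(|Z-Y|-m)_+\le(Z-Y)^2/(4m),
$$

so $|F-Y|\le\varepsilon$. Let $\tilde U=U-2(U-U')_+$, which lies in $[-3,1]$.

*Proof of Proposition 1.* By (1) and independence,

$$
\mathbb E(U-U')_+\ge\mathbb E\big[(U-Y)_+\mathbf 1\{U'\le Y\}\big]\ge\tfrac12\mathbb E(U-Y)_+ ,
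$$

so $\mathbb E\tilde U\le Y$. Lemma S1 gives $2m\Pr(J=1)\ge\mathbb E(\bar Z-2)_+$, and $[\bar Z]_2\ge\min(\bar Z,2)$. Therefore

$$
\mathbb EG\le F-\mathbb E(\bar Z-2)_++Y-\mathbb E\min(\bar Z,2)=Y.
$$

If $J=1$ then $Z^{(1)}>2$, so $Z^{(1)}-2mJ\ge-2m$ in all cases. Since $R\ge-5$, we get $G-\hat Y\ge-8m$. Hence $\lambda(G-\hat Y)\ge-1/2$ and $W>0$. As $\hat Y$ is independent of $G$,

$$
\mathbb E[W\mid\hat Y]\le e^{\lambda\hat Y}\{1+\lambda(Y-\hat Y)\}\le e^{\lambda Y}.
$$

The prompts are treated independently, so $\Lambda=\sum_i\log W_i-\lambda T$ has $\mathbb Ee^\Lambda\le1$. Markov's inequality gives $\Pr(\underline T>T)\le\alpha/2$. A wrong decision requires $\underline T>T$ or $\overline T<T$. ∎

*Proof of Theorem 1.* On average the escalation uses at most three runs of $Z$, the audit one and the bet one. The audit uses $2/m$ runs of $U$ on average. Whether a run is made is decided before it starts, so Wald's identity gives the bound on the cost.

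Since $|Y|\le1$ and $(x-1)_+\le x^2/4$,

$$
\mathbb E(|\bar Z|-2)_+\le|F-Y|+\tfrac14\mathbb E(\bar Z-F)^2\le2\varepsilon .
$$

Lemma S1 with $\eta_+=(F-2)_+\le\varepsilon$ now gives $2m\Pr(J=1)\le19\varepsilon$. We also have $|\tilde U-Y|\le4$ and $\Pr(\tilde U\ne Y)\le2\varepsilon$. Hence

$$
Y-\mathbb EG=(Y-\mathbb E\tilde U)+(\mathbb E[\bar Z]_2-F)+2m\Pr(J=1)\le29\varepsilon .
$$

Next, $|[\bar Z]_2-Y|\le|\bar Z-F|+\min(\varepsilon,3)$, so $\mathbb E([\bar Z]_2-Y)^2\le8\varepsilon$ and $\mathbb ER^2\le80\varepsilon$. By (2),

$$
\mathbb E(G-Y)^2\le3w+12m^2\Pr(J=1)+3m\,\mathbb ER^2\le357m\varepsilon .
$$

Also $\mathbb E(\hat Y-Y)^2\le m\varepsilon$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$
Y-\lambda^{-1}\mathbb E\log W\le Y-\mathbb EG+\lambda\,\mathbb E(G-\hat Y)^2\le74\varepsilon .
$$

Thus $-\mathbb E\Lambda\le74\lambda\sum_i\varepsilon_i(z)$. As $\mathbb E\Lambda_+\le\mathbb Ee^\Lambda\le1$, we obtain $\mathbb E(-\Lambda)_+\le1+74\lambda\sum_i\varepsilon_i(z)$. The theorem follows from $T-\underline T=\{\log(2/\alpha)-\Lambda\}/\lambda$. ∎

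### S2 Proof of Theorem 2

**Part (b).** Take estimators and verifiers that are feasible for $\mathsf V(D)$ and $\mathsf S(D)$. We have $D/L\le m\le3D/(2L)$ and $1+\log(2/\alpha)\le2L$. Averaging Theorem 1 over $\mu$ gives

$$
\mathbb E_\mu(T-\underline T)_+\le48D+74\cdot3D=270D, \tag{S1}
$$

at expected cost at most $\sum_i\{5c_\mu(Z_i)+2(L/D)c_\mu(U_i)\}$. Proposition 1 and Markov's inequality give (4) with $2700D$ in place of $D$. Taking infima proves (b).

**Part (a).** The *cell* of a prompt is the set of its states that agree with the answers obtained so far. Given the random seed, the pools that produce a particular transcript form the product of its cells. Consequently, under any product distribution, the states remain independent given the transcript, each conditioned on its cell. The probability of the transcript given the seed is the product of the probabilities of the cells.

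The next lemma is a finite case of the duality between log-optimal e-values and reverse information projections (Grünwald et al., 2024; Larsson et al., 2025).

**Lemma S2.** *Consider a protocol with final cell $B$, a distribution $\rho$ on the states of its prompt, and a positive function $\phi$ of the state. There are a distribution $\nu$ and a nonnegative function $Q$ of $B$ such that $\mathbb E_zQ\le\phi(z)$ in every state $z$ and*

$$
\mathbb E_\rho\log Q=\mathbb E_\rho\log\frac{\rho(B)}{\nu(B)}+\log\mathbb E_\nu\phi .
$$

*The first term on the right is finite and nonnegative.*

*Proof.* Given the seed, the possible final cells partition the states. Let $a_B$ be the probability that $B$ belongs to this partition. In state $z$ the protocol ends in $B$ with probability $a_B\mathbf 1\{z\in B\}$.

Maximise $\sum_Ba_B\rho(B)\log\omega(B)$ over nonnegative measures $\omega$ with $\sum_z\omega(z)\phi(z)=1$. A maximiser exists by compactness and upper semicontinuity, and it has $\omega(B)>0$ whenever $a_B\rho(B)>0$. The derivative towards the measure with mass $1/\phi(z)$ at $z$ is nonpositive. Since $\sum_Ba_B\rho(B)=1$, this reads

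$$
\sum_{B\ni z}a_B\frac{\rho(B)}{\omega(B)}\le\phi(z),
$$

where terms with $a_B\rho(B)=0$ are zero. Take $Q=\rho(B)/\omega(B)$, with $Q=0$ if $\rho(B)=0$, and let $\nu$ be $\omega$ normalised to mass one. Then $\omega=\nu/\mathbb E_\nu\phi$, which gives the identity. Its first term is the Kullback–Leibler divergence between the distributions of $B$ under $\rho$ and $\nu$. ∎

Take a procedure that satisfies (4), and let $n$ be any number larger than its expected cost. In the rest of this section, $\lambda=L/D\le1/2$ and $\gamma=15000$, and constants in $O(\cdot)$ are universal. We run the procedure twice. The first run leaves little conditional variance in $T$, and from the second we extract the protocols.

**Step 1: amplification and good transcripts.** Replace the procedure by the median of $2r-1$ independent runs, with $r=3\gamma$. Its expected cost is at most $2rn$. On every pool it exceeds $T$ with probability at most $(4\alpha)^r\le\alpha^{r/3}=e^{-\gamma L}$. Under $\mu$ it is below $T-D$ with probability at most $0.2$, by Markov's inequality for the number of runs below $T-D$.

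Run this amplified procedure twice, independently, on one pool drawn from $\mu$. Denote the outputs by $\hat T_1,\hat T_2$ and the costs by $C_1,C_2$. Let $\Pr'$ and $\mathbb E'$ be conditional on the first transcript, including its seed. Call that transcript *good* if

1. $\Pr'(\hat T_1\ge T-D)\ge1/2$ and $\Pr'(\hat T_2\ge T-D)\ge1/2$;
2. $\Pr'(\hat T_1>T)\le20e^{-\gamma L}$;
3. $C_1+\mathbb E'C_2\le80rn$.

By Markov's inequality it is good with probability at least $1-0.8-0.05-0.05=0.1$.

In Steps 2 to 4 we fix a good transcript. The states are then independent, with distributions $\mu_i'$. Let $\bar y_i$ and $\sigma_i^2$ be the mean and variance of $Y_i$ under $\mu_i'$, and put $\bar t=\sum_i\bar y_i$ and $v=\sum_i\sigma_i^2$. Chebyshev's inequality gives

$$
\Pr{}'(T<\bar t-2\sqrt v)\le1/4. \tag{S2}
$$

**Step 2: the conditional variance is small.** We claim that

$$
v\le14400\,D^2/L. \tag{S3}
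$$

Let $\ell=\lceil16L\rceil\le17L$. If $v<3200\ell$, then (S3) follows from $D\ge2L$. Otherwise, since $\sigma_i^2\le1$, we can divide the prompts into $\ell$ blocks, each with variance at least $v/(2\ell)\ge1600$.

The Berry–Esseen theorem bounds the Kolmogorov distance between a standardised sum of independent centred variables $X_i$ and the standard normal distribution by $\sum_i\mathbb E|X_i|^3/(\sum_i\mathbb EX_i^2)^{3/2}$ (van Beek, 1972). Here $|X_i|\le2$, so for each block this distance is at most $2/40$. Each block sum is therefore more than one standard deviation below its mean with probability at least $0.1$. By independence,

$$
\Pr{}'\big(T<\bar t-\sqrt{\ell v/2}\big)\ge10^{-\ell}>20e^{-\gamma L}.
$$

Condition 2 forces $\hat T_1\le\bar t-\sqrt{\ell v/2}$. Condition 1 and (S2) force $\hat T_1+D\ge\bar t-2\sqrt v$. Hence $D\ge\sqrt v\,(\sqrt{\ell/2}-2)\ge\sqrt{2Lv}$, which proves (S3).

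In particular $\sqrt v\le120D$. By condition 1 and (S2), the event $\mathcal E=\{\hat T_2\ge\bar t-241D\}$ has $\Pr'(\mathcal E)\ge1/4$.

**Step 3: single-prompt bets.** Define a protocol for prompt $i$ as follows. Simulate the other states from the $\mu_j'$, run the amplified procedure, and pay only for the checks of prompt $i$. This is the usual embedding argument, as in Lee and Valiant (2021). The protocol is defined in every state of $\mathcal Z_i$. If $c_i$ is its expected cost under $\mu_i'$, then $\sum_ic_i=\mathbb E'C_2=O(n)$.

Apply Lemma S2 to this protocol, with $\rho=\mu_i'$ and the function $\phi_i(Y_i)$, where

$$
\phi_i(y)=1+\tfrac1{32}\{e^{\lambda(y-\bar y_i)}-1\}.
$$

We obtain $Q_i$ and $\nu_i$ such that $\mathbb E_zQ_i\le\phi_i(Y_i)$ in every state and

$$
g_i:=\mathbb E_{\mu_i'}\log Q_i=d_i+\log(1-u_i/32),\qquad u_i=1-\mathbb E_{\nu_i}e^{\lambda(Y_i-\bar y_i)}<1.
$$

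Here $d_i\ge0$ is the divergence in Lemma S2. If $g_i<0$, then $u_i>0$, and both $d_i$ and $-g_i$ are at most $u_i/16$.

We claim that $\sum_{i:\,g_i<0}u_i<2\gamma L$. If not, there is a set $\mathcal I$ of prompts with $g_i<0$ such that $2\gamma L\le\sum_{i\in\mathcal I}u_i\le2\gamma L+1$. Let $\nu$ be the product of $\nu_i$ for $i\in\mathcal I$ and $\mu_i'$ for the other prompts. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E_{\mu_i'}e^{\lambda(Y_i-\bar y_i)}\le1+\lambda^2\sigma_i^2$. Markov's inequality and (S3) give

$$
\Pr\nolimits_\nu(T\ge\bar t-241D)\le\exp\Big(241L-\sum_{i\in\mathcal I}u_i+\lambda^2v\Big)\le e^{-\gamma L}.
$$

The amplified procedure is valid on every pool. When it is run on a pool drawn from $\nu$, the event $\mathcal E$ therefore has probability at most $2e^{-\gamma L}$.

By the product form of transcript probabilities, the divergence between its transcripts under $\prod_i\mu_i'$ and under $\nu$ equals $\sum_{i\in\mathcal I}d_i$. This is at most $(2\gamma L+1)/16$. By data processing for the event $\mathcal E$, the same divergence is at least

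$$
\tfrac14(\gamma L-\log2)-\log2\ge\gamma L/4-1 .
$$

These bounds are incompatible, which proves the claim. With $\kappa_i=(-g_i)_++\lambda^2\sigma_i^2$, the claim and (S3) give

$$
\sum_i\kappa_i\le2\gamma L. \tag{S4}
$$

**Step 4: an estimator and a verifier from each bet.** Drop the index $i$, and let $\mathbb E$ and $\Pr$ refer to $\mu_i'$ and the randomisation. Put $\psi(x)=x-1-\log x\ge0$. Since $\mathbb E\phi(Y)\le1+\lambda^2\sigma^2$,

$$
\mathbb E\{\phi(Y)-\mathbb E_zQ\}+\mathbb E\psi(Q)=\mathbb E\phi(Y)-1-g\le\kappa,\qquad \mathbb E\log\frac{\phi(Y)}Q\le\kappa. \tag{S5}
$$

Both integrands on the far left are nonnegative.

Define the estimator

$$
Z=\bar y+\frac{32}{\lambda}\{\min(Q,2)-1\}.
$$

From $\psi'(x)=1-1/x$ we get $\{\min(x,2)-1\}^2\le4\psi(x)$ and $(x-2)_+\le2\psi(x)$. The first inequality and (S5) give $\mathbb E(Z-Y)^2=O(\kappa/\lambda^2)$. With $X=\lambda(Y-\bar y)$,

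$$
\frac\lambda{32}(\mathbb E_zZ-Y)=\frac{e^X-1-X}{32}-\mathbb E_z(Q-2)_+-\{\phi(Y)-\mathbb E_zQ\}.
$$

The second inequality and (S5) then give $\mathbb E|\mathbb E_zZ-Y|=O(\kappa/\lambda)$.

For the verifier, let $\Pi$ be the product of $b=\lceil200/\lambda\rceil$ runs of $Q$. Let $U$ be the largest $y\in\{-1,0,1\}$ with $\Pi\ge\phi(y)^b/2$, or $-1$ if there is none. For $y\in\{-1,0\}$ we have $\phi(y+1)-\phi(y)\ge\lambda/(32e)$ and $\phi(y)\le1.06$. Hence

$$
\{\phi(y+1)/\phi(y)\}^b\ge(1+\lambda/100)^b\ge4 .
$$

Put $\zeta=\Pi/\phi(Y)^b$, so that $\mathbb E_z\zeta\le1$ in every state. If $U>Y$ then $\zeta\ge2$, so $U$ satisfies (1). If $\zeta\in[1/2,2)$ then $U=Y$, and outside this interval $\psi(\zeta)\ge1/6$. By (S5),

$$
\Pr(U\ne Y)\le6\,\mathbb E\psi(\zeta)\le-6\,\mathbb E\log\zeta\le6b\kappa .
$$

The expected costs of $Z$ and $U$ are at most $c_i$ and $bc_i$.

**Step 5: removing the conditioning.** For a cell $B$ with $\mu_i(B)>0$, let $\Phi_i(B)$ be the infimum, over estimators $Z$ and verifiers $U$, of the mean under $\mu_i(\cdot\mid B)$ of

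$$
\frac{c_z(Z)+\lambda c_z(U)}n+\frac{\lambda\,\mathbb E_z(Z-Y_i)^2+|\mathbb E_zZ-Y_i|+\Pr_z(U\ne Y_i)}{2D}.
$$

Condition (1) is still required on all of $\mathcal Z_i$. The choice $Z=0$, $U=-1$ shows that $\Phi_i(B)\le1/2$. By Step 4 and (S4), the final cells $B_i$ of a good transcript satisfy $\sum_i\Phi_i(B_i)=O(1)$.

Suppose that a check $a$ refines $B$ to a random cell $B'$. Both protocols may make this check first and then follow protocols chosen for $B'$, returning $Z=0$ and $U=-1$ after an answer of conditional probability zero. This preserves (1), so

$$
\Phi_i(B)\le2c(a)/n+\mathbb E\,\Phi_i(B').
$$

Since $1-\Phi_i(B)\ge1/2$, it follows that $\mathbb E\{1-\Phi_i(B')\}\le\{1-\Phi_i(B)\}e^{4c(a)/n}$.

Let $C(t)$ be the cost and $B_{i,t}$ the cells after $t$ checks of the first run. Then

$$
\Psi_t=e^{-4C(t)/n}\prod_i\{1-\Phi_i(B_{i,t})\}
$$

is a bounded supermartingale under $\mu$. Discounting cost exponentially in this way follows Ben-David and Blais (2025). On a good transcript the final value of $\Psi_t$ is at least $e^{-O(1)}$, by condition 3 and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$. Hence

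$$
\exp\Big\{-\sum_i\Phi_i(\mathcal Z_i)\Big\}\ge\Psi_0\ge0.1\,e^{-O(1)},
$$

so $\sum_i\Phi_i(\mathcal Z_i)=O(1)$.

There are therefore estimators and verifiers with $\sum_i\{c_\mu(Z_i)+\lambda c_\mu(U_i)\}=O(n)$. Their total mean squared error is $O(D^2/L)$, and their total bias and total verification error are $O(D)$. For a universal $K$ they are feasible for $\mathsf V(KD)$ and $\mathsf S(KD)$, and $\mathsf M(KD)\le Kn$. Taking the infimum over $n$ and over procedures proves (a). ∎

### S3 Proof of Theorem 3

Consider a decision procedure as in the theorem. If the predicted decision is improved, put $t_0=N\delta$, and if it is negligible, put $t_0=-N\delta$. Let $D=t_\mu-t_0$. Return $\hat T=t_0$ when the procedure makes the predicted decision, and $\hat T=-N$ otherwise.

The event $\hat T>T$ implies a wrong decision. Chebyshev's inequality gives $\Pr_\mu(T>t_\mu+D)\le0.01$, so $\Pr_\mu(\hat T\ge T-2D)\ge0.94$. The expected cost is thus at least $\mathsf C(2D)$, and Theorem 2(a) applies. The same argument for $-Y_i$ covers the worsened decision and the second term for the negligible decision. The larger of two terms is at least half their sum, which gives the lower bound.

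For the upper bound, compute only the one or two bounds that the predicted decision needs. Tune each as in Theorem 2(b), with $D/K$ in place of $D$, where $D$ is the corresponding gap. By (S1), each bound falls short by $D/2$ or more with probability at most $540/K$, which is at most $0.005$ for large $K$. By Chebyshev's inequality, $|T-t_\mu|$ is less than half of the smaller gap with probability at least $0.96$. The predicted decision is therefore made with probability at least $0.95$. Proposition 1 gives validity and Theorem 1 gives the cost. ∎

### S4 Proofs of Propositions 2 and 3

Both proofs use a coupling. If a protocol is run with the same seed in two states, the runs agree unless it makes a check whose answers differ between these states.

*Proof of Proposition 2.* The constant estimator $Y_i(z_i^\circ)$ shows that $\mathsf V(D)=0$.

For the upper bound on $\mathsf S(D)$, return $-1$ with probability $\eta_i$. Otherwise make each check independently with probability $\min(1,\pi_a)$, where $\pi$ attains $h_i$. Return $Y_i(z_i^\circ)$ if all answers are as predicted, and $-1$ if not. A state with a lower outcome escapes detection with probability at most $e^{-1}$, so (1) holds and $\mathsf S(D)\le h(D)$.

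Conversely, among verifiers feasible for $\mathsf S(D)$, at most $4D$ have error probability above $1/4$ in the predicted state. For any other verifier, let $\pi_a$ be the probability of making check $a$ in that state. By (1) and the coupling, $\sum_{a:\,a(z_i)\ne a(z_i^\circ)}\pi_a\ge3/4-1/2$ for every state $z_i$ with a lower outcome. Its cost is therefore at least $h_i/4$. ∎

*Proof of Proposition 3.* Treat the $2N$ responses as separate prompts. A new response has outcome $1$ if it is correct, an old response has outcome $-1$ if it is correct, and an incorrect response has outcome $0$. This leaves $T$ and $\mathsf C$ unchanged. We describe estimators for new responses, and change the sign for old ones.

For $D\ge L$ and $x\ge1$, replacing $\pi_j$ by $\min(1,x^2\pi_j)$ shows that $\mathsf H(xD)\le\mathsf H(D)\le x^2\mathsf H(xD)$. By Theorem 2, the first assertion follows once we show, for $2L\le D\le N/16$, that

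$$
\mathsf M(2D)\le2\,\mathsf H(D),\qquad \mathsf H(5D)\le32\,\mathsf M(D). \tag{S6}
$$

*First inequality.* Let $\pi$ attain $\mathsf H(D)$. For one response, put $u_j=p_j(1/\pi_j-1)$ and let $u$ be the sum of the $u_j$ over its steps.

If $u\le1$, check the steps independently with probabilities $\pi_j$, and let $Z$ be the product of $1-1/\pi_j$ over the errors found. This estimator is unbiased in every state, and

$$
\mathbb E_\mu(Z-Y)^2=\prod_j(1-p_j+u_j)-\prod_j(1-p_j)\le e^u-1\le2u .
$$

If $u>1$, the probabilities $\min(1,u\pi_j)$ have a corresponding sum of at most one, so the estimator built from them has second moment at most $e$. With probability $1/u$ run that estimator and multiply it by $u$, and otherwise return $0$. The result is unbiased and has mean squared error at most $eu$.

In both cases the expected cost is at most $\sum_j\pi_j$, so $\mathsf V(2D)\le\mathsf H(D)$. Reading every step gives $\mathsf S(2D)\le2Nk$, and $2NkL/D\le\mathsf H(D)$. This proves the first inequality.

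*Second inequality.* Take estimators feasible for $\mathsf V(D)$. For one response, the state with no error has probability at least $1/2$, and the state whose only error is step $j$ has probability at least $p_j/2$. Let $\pi_j$ be the probability of checking step $j$ in the state with no error. The expected cost is then at least $\sum_j\pi_j/2$.

Let $X_j$ be the output in the state with no error minus the coupled output in the state whose only error is $j$. It is nonzero with probability at most $\pi_j$, so the Cauchy–Schwarz inequality gives $(\mathbb EX_j)^2\le\pi_j\mathbb EX_j^2$. In particular,

$$
\mathbb EX_j\ge1/2\quad\text{implies}\quad1/\pi_j-1\le4\,\mathrm{Var}\,X_j\le4\,\mathbb E(X_j-1)^2.
$$

The variable $X_j-1$ is the difference of the estimation errors in the two states. Using the bounds on the probabilities of these states and summing over all responses,

$$
\sum_jp_j\,\mathbb E(X_j-1)^2\le4D^2/L,\qquad\sum_jp_j\,|\mathbb EX_j-1|\le2D .
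$$

Thus the steps with $\mathbb EX_j\ge1/2$ contribute at most $16D^2/L$ to $\sum_jp_j(1/\pi_j-1)$, and the other steps have $\sum_jp_j\le4D$. After each $\pi_j$ is raised to at least $L/D$, the whole sum is at most $20D^2/L$. Hence

$$
\mathsf H(5D)\le2\,\mathsf V(D)+2NkL/D.
$$

Now take verifiers feasible for $\mathsf S(D)$. At most $8D\le N/2$ of the new responses have a verifier that errs with probability above $1/4$ in the state with no error. By (1) and the coupling, the verifier of any other new response checks each step in that state with probability at least $1/4$. It therefore has expected cost at least $k/8$. So $\mathsf S(D)\ge Nk/16$, which completes (S6).

*Formula (6).* Let $A=\sum_j\sqrt{p_j}$. Clipping $\pi_j=\sqrt{p_j}\,AL/D^2$ to $[L/D,1]$ gives a feasible design, so $\mathsf H(D)\le A^2L/D^2+2NkL/D$. Conversely, $\mathsf H(D)\ge2NkL/D$. If $N\ge L/\Delta^2$, then $\sum_jp_j\le N\le D^2/L$, and every feasible $\pi$ has

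$$
A^2\le\Big(\sum_j\pi_j\Big)\Big(\sum_j\frac{p_j}{\pi_j}\Big)\le\frac{2D^2}L\sum_j\pi_j .
$$

These bounds give (6). ∎
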